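# Resampling Weighted $v$-Statistics with a Cost Exponent Independent of the Moment Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Known exact algorithms for the $r$-th permutation or bootstrap moment of a weighted $v$-statistic of order $d$ cost a power of the sample size $n$ whose exponent grows with $r$. This paper removes that growth at any prescribed relative accuracy $\varepsilon$, with no assumption on the weights or the data. A deterministic algorithm uses $O((n/\varepsilon)^{c_d})$ operations, where $c_d$ depends only on $d$. A randomized algorithm uses $O(n^d+n\varepsilon^{-2})$ operations, which is optimal for fixed $\varepsilon$. The moment order enters only the constant factor. Both algorithms rest on a two-sided moment inequality that controls every orbit sum by the moment being computed.

## 1 Introduction

Moments of permutation and bootstrap distributions summarize those distributions and are used to fit parametric approximations to them. Zhou, Park and Fu [1], extending [2], express the $r$-th moment of a weighted $v$-statistic of order $d$ through orbit sums. For $d\ge2$, their Proposition 7 states a cost of $O(n^m)$, where $m$ is the largest integer with $m(m-1)\le rd(d-1)$. Barvinok [3] had earlier given an $n^{O(dr)}$ algorithm for permutation moments.

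Later work relates such sums to treewidth [4,5], with improved width bounds in [6]. Graphs with $r$ edges can have treewidth linear in $r$ [7], so variable elimination does not attain the exponent $m$ for large $r$. The recently reported tensor contraction algorithms [8,9] beat treewidth by a square-root-logarithmic factor in the exponent (see [10] for a summary). All these exponents, including $m$, are unbounded in $r$. For polynomials on the Boolean cube, De and Servedio [11] approximate moments deterministically with a fixed exponent in $n$, but without a polynomial bound in $1/\varepsilon$.

In this paper, we compute every even moment to relative error $\varepsilon$, and every odd moment to the corresponding error on the scale of the next even moment. For both resampling schemes, the cost is

- $O_{r,d}((n/\varepsilon)^{c_d})$ deterministically, with $c_d$ independent of $r$;
- $O_{r,d}(n^d+n\varepsilon^{-2})$ with randomization.

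In comparison with [1], the exponent $d$ is smaller than $m$ for every $d\ge2$ and $r\ge3$, and it matches the size of the input. We do not improve the exponent of exact computation. Section 5 shows that an exact algorithm with an exponent independent of $r$ would make clique counting fixed-parameter tractable.

Several ingredients have precedents. Proposition 1 is a generalized Hölder inequality in the spirit of [12], turned into a sampler as in join-size estimation [13]. Proposition 2 is a Hoeffding decomposition. Proposition 4 is a permutation analogue of the moment inequalities for $U$-statistics in [14]. Inequality (4) is a qualitative form of global hypercontractivity [15]. Table 1 combines sequential kernel herding [16], which derandomizes Maurey's sampling argument, with degree reduction by Cauchy–Schwarz as in [17]. All proofs are in the appendix.

## 2 Basic idea

Let $X_1,\dots,X_n$ be univariate or multivariate observations, and let $[n]=\{1,\dots,n\}$. We abbreviate $h(X_{j_1},\dots,X_{j_d})$ to $h(j)$. The resampled statistic is

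$$T=\sum_{i\in[n]^d}w(i)\,h(\sigma(i)),$$

where $\sigma$ is a uniform permutation or a uniform map of $[n]$, applied coordinatewise. The real arrays $w,h$ are arbitrary and need not be symmetric.

Put $Y=T-c$ for a given number $c$, such as $0$ or $ET$. Let $p=2\lceil r/2\rceil$ and $\|Y\|_p=(E|Y|^p)^{1/p}$. For $0<\varepsilon\le1/2$, we seek $\hat\mu$ with

$$|\hat\mu-EY^r|\le\varepsilon\|Y\|_p^r. \tag{1}$$

For even $r$, this is relative error $\varepsilon$.

The main difficulty is cancellation: individual orbit sums may be much larger than the moment. We therefore first rewrite the moment as a bounded number of terms, each with a Hölder bound of order $\|Y\|_p^r$. Each term can then be approximated separately.

**Terminology.** Arithmetic operations, comparisons, roots, table look-ups and uniform random numbers have unit cost. The letters $C$ and $n_0$ denote computable constants depending only on the moment order and the degree; $C$ may change between occurrences. We assume $n\ge n_0$, since smaller samples can be enumerated. We write $(n)_k=n(n-1)\cdots(n-k+1)$.

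As in [1], a product of $r$ arrays has $r$ *index sentences*. Sentence $a$ has $k_a\le d$ *words* $(a,l)$. For partitions of the words, $|\alpha|$ is the number of blocks, $\alpha(s)$ is the block containing $s$, and $\alpha\wedge\beta$ is the common refinement.

**Definition 1.** A partition is *proper* if every block has at least two words and no block has two words of one sentence. For arrays $f=(f_1,\dots,f_r)$ over a finite measure space, the *relaxed orbit sum* is

$$Z_\alpha(f)=\int\prod_a f_a(z_{\alpha(a,1)},\dots,z_{\alpha(a,k_a)}),$$

with one integration variable per block. On $[n]$ we use counting measure.

**Definition 2.** For $u\in[2,\infty]^k$, the mixed norm $\|g\|_u$ takes the $L^{u_l}$ norm in variable $l$, with smaller exponents innermost. Put

$$M_q(g)=\max_{u\in\{2,q\}^k}\|g\|_u .$$

For proper $\alpha$, let $B_\alpha(f)$ be the product of the mixed norms of the $f_a$, where word $s$ has exponent $|\alpha(s)|$.

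**Proposition 1.**

(a) If $u\in[2,q]^k$, where $q\le\infty$, then $\|g\|_u\le M_q(g)$. For counting measure, $\|g\|_u$ is nonincreasing in each exponent.

(b) For proper $\alpha$, we have $Z_\alpha(|f_1|,\dots,|f_r|)\le B_\alpha(f)$.

(c) On $[n]$, such a sum $Z_\alpha(f)$ can be estimated within $\eta B_\alpha(f)$, with failure probability at most $\delta$, in $C(n^d+n\eta^{-2}\log(2/\delta))$ operations.

## 3 Permutation

Give each point of $\Omega=[n]^2$ mass $1/n$. A *kernel* of order $k$ is an array $F(i,j)$ with $i,j\in[n]^k$, viewed as a function of the points $z_l=(i_l,j_l)\in\Omega$. Write $S(F)=\sum_iF(i,\sigma(i))$. A *product* is a kernel $(w'\otimes h')(i,j)=w'(i)h'(j)$.

**Definition 3.** An array on $[n]^k$ is *reduced* if it vanishes whenever two indices coincide and sums to zero in each index. A kernel is reduced if it is symmetric in $z_1,\dots,z_k$ and is reduced separately in $i$ and in $j$.

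**Proposition 2.** In $Cn^d$ operations one can write $Y=\sum_{k=0}^dS(F_k)$, where $F_k$ is reduced, has order $k$, and is given as a sum of at most $C$ products.

For kernels $G=(G_1,\dots,G_r)$, let $Z_{\alpha\beta}(G)$ be the unweighted sum of $\prod_aG_a$ over all $i$ constant on the blocks of $\alpha$ and all $j$ constant on the blocks of $\beta$.

**Proposition 3.** For reduced kernels of order at most $d$,

$$E\prod_aS(G_a)=\sum_{\alpha,\beta\ \mathrm{proper}}c_{\alpha\beta}Z_{\alpha\beta}(G),\qquad |c_{\alpha\beta}|\le Cn^{-|\alpha\wedge\beta|}, \tag{2}$$

with explicit coefficients. Suppose each $G_a$ is given as a sum of at most $C$ products. Then $Cn^d$ operations rewrite (2) as a sum of at most $C$ terms $c_{\alpha\beta}Z_\alpha(\mathbf w)Z_\beta(\mathbf h)$, with tuples of arrays $\mathbf w,\mathbf h$ over $[n]$ satisfying

$$|c_{\alpha\beta}|\,B_\alpha(\mathbf w)B_\beta(\mathbf h)\le C\prod_aM_p(G_a). \tag{3}$$

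The next statement rules out harmful cancellation.

**Proposition 4.** The kernels of Proposition 2 satisfy

$$C^{-1}\|Y\|_p\le\max_kM_p(F_k)\le C\|Y\|_p .$$

**Proposition 5 (first main result).** An estimate satisfying (1) with probability at least $1-\delta$ can be computed in $C(n^d+n\varepsilon^{-2}\log(2/\delta))$ operations.

To remove randomness, we represent each term of (2) by moments of low-degree functions of independent variables.

**Definition 4.** Let $\xi_1,\dots,\xi_N$ be independent, each uniform on an alphabet of size at most $M$, with $N,M\ge2$. A function has *degree* at most $\ell$ if it is given as a sum of tables, one for each set of at most $\ell$ variables. Let $\Lambda(f)$ be the largest conditional $L^2$ norm of $f$ obtained by fixing at most $\ell$ variables.

**Proposition 6.** For such $f$ and every even $q\ge2$,

$$M^{-\ell/q}\Lambda(f)\le\|f\|_q\le C_{q,\ell}\,\Lambda(f). \tag{4}$$

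Moreover, $Ef^r$ can be computed deterministically within $\varepsilon\Lambda(f)^r$ in $C_{r,\ell}(NM/\varepsilon)^{b_\ell}$ operations, where $b_\ell=(\ell+1)^{O(\ell)}$ is independent of $r$.

Table 1 shows the algorithm. For a prefix $x$ of values of $\xi_1,\dots,\xi_v$, let $f_x$ be the restricted function. Let $A_v$ be the average of $f$ over the first $v$ variables. The function $g_x=f_x-A_v$ has degree at most $\ell-1$, so the inner products needed in step 4 can be computed recursively.

Table 1: Deterministic computation of a moment

| Input: $f$ with $\Lambda(f)=1$, a threshold $L$, and a size $J$ |
|---|
| 1. Put mass one on the empty prefix. For $v=1,\dots,N$, perform steps 2–4. |
| 2. Extend each prefix by all values of $\xi_v$, dividing its mass equally. |
| 3. Delete the prefixes with $\Lambda(f_x)>L$. |
| 4. Greedily replace the rest by $J$ equally weighted prefixes of the same total mass, nearly preserving the mean of $(1,g_x,\dots,g_x^{2r})$ in $L^2$. |
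| Output: the weighted sum of $f(x)^r$ over the final prefixes. |

**Proposition 7 (second main result).** An estimate satisfying (1) can be computed deterministically in $C(n/\varepsilon)^{c_d}$ operations, where $c_d=(d+1)^{O(d)}$ is independent of $r$.

## 4 Bootstrap

With replacement, distinct positions may receive the same observation. We now call a kernel reduced if it is symmetric in $z_1,\dots,z_k$, vanishes whenever two $i$-indices coincide, and sums to zero in each $j$-index.

**Proposition 8.** With this definition, Propositions 2–5 and 7 hold for the bootstrap.

## 5 Complexity results

Table 2 compares the bounds for fixed $r$ and $d\ge2$. The comparison is theoretical, and no experiments are reported. The constants grow quickly with $r$, and $c_d$ has not been optimized.

Table 2: Cost of the $r$-th moment

| Method | Guarantee | Operations |
|---|---|---|
| Bound stated in [1] | exact | $O(n^m)$, $m\approx\sqrt{rd(d-1)}$ |
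| Variable elimination [4,5] | exact | $n^{O(dr)}$ |
| Propositions 7 and 8 | (1), deterministic | $O((n/\varepsilon)^{c_d})$ |
| Propositions 5 and 8 | (1), probability $2/3$ | $O(n^d+n\varepsilon^{-2})$ |

Plain resampling may need $\Omega(n^d)$ entire resamples to achieve (1). For example, if $w$ and $h$ each indicate a single $d$-element set, then $T\ne0$ with probability $\Theta(n^{-d})$.

**Proposition 9.** The following hold for either scheme.

(a) Achieving (1) for $r=2$ with probability $2/3$ requires $\Omega(n^d)$ look-ups.

(b) Suppose that, for $d=2$ and all $r$, (1) can be achieved in $O_r(n^a\varepsilon^{-b})$ operations. Then $k$-cliques can be counted in $O_k(n^{a+bk})$ operations. An exact $O_r(n^a)$ algorithm would count them in $O_k(n^a)$ operations.

## 6 Conclusion

At any prescribed accuracy, the moment order affects only the constant factor in the cost of resampling weighted $v$-statistics. The randomized cost is linear in the input size for fixed accuracy. The deterministic cost is polynomial in both $n$ and $1/\varepsilon$. We leave open whether a deterministic algorithm can also attain the exponent $d$.

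## Appendix: Proofs

### Proof of Proposition 1

(a) For a fixed order of integration, iterated Hölder shows that $\log\|g\|_u$ is convex in $(1/u_l)_l$. A monotone vector with entries in $[1/q,1/2]$ is a convex combination of step vectors, monotone in the same order, with entries $1/q$ and $1/2$. This gives the first claim.

For counting measure and a fixed order, the norm decreases as an exponent increases. As that exponent varies, the prescribed order changes only at ties, where it has no effect.

(b) List the blocks by decreasing size. Fix the first $v$ block variables, take each array's mixed norm in its remaining variables, and call the product $W_v$. Exactly as many arrays involve $z_v$ as the size of block $v$. Hölder's inequality therefore gives

$$\int W_v\,dz_v\le W_{v-1}.$$

Now $W_0=B_\alpha(f)$ and $W_{|\alpha|}=\prod_a|f_a|$, so (b) follows.

(c) If $W_0=0$, return zero. Otherwise tabulate each array's partial norms in $Cn^d$ operations. Successively choose $z_v$ with probability $W_v/W_{v-1}$, and stop with output zero with the remaining probability. On completion, output $W_0\operatorname{sign}\prod_af_a$.

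One trial costs $Cn$, has mean $Z_\alpha(f)$, and is bounded by $W_0$ in absolute value. Average independent trials and apply Hoeffding's inequality. ∎

### Proof of Proposition 2

Let $V_k$ be the space of arrays supported on $k$-tuples of distinct indices. Grouping indices by their equality pattern writes $T$ as at most $C$ terms $S(w'\otimes h')$, with $w',h'\in V_k$ and $k\le d$.

Let $\partial_l:V_k\to V_{k-1}$ sum over index $l$, and put $\mathcal L=\sum_l\partial_l^*\partial_l$. This operator is self-adjoint, costs $Cn^k$ to apply, and has the reduced arrays as its null space.

It commutes with the symmetric group on $[n]$. The space of all such commuting operators has dimension at most the number of equality patterns of $2k$ indices. Hence the minimal polynomial of $\mathcal L$ has degree at most some $D\le C$.

The projection of $h'$ onto the range of $\mathcal L$ thus lies in the span of $\mathcal Lh',\dots,\mathcal L^Dh'$. A least-squares problem with $D$ unknowns gives $h'=h^\circ+\mathcal Lg$ with $h^\circ$ reduced. Obtain $w^\circ$ in the same way.

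Since $S(w'\otimes h')=\langle w',h'\circ\sigma\rangle$ and each $\partial_l$ commutes with $\sigma$,

$$S(w'\otimes h')=S(w^\circ\otimes h^\circ)+\sum_lS(\partial_lw'\otimes\partial_lg).$$

Repeat on the lower-order terms. Finally, collect terms of equal order, symmetrize in the points $z_l$, and subtract $c$ from $F_0$. ∎

### Proof of Proposition 3

The event $\sigma(i)=j$ has probability $1/(n)_{|\pi|}$ if $i$ and $j$ have the same equality pattern $\pi$. Otherwise it has probability zero. Möbius inversion on the partition lattice, with Möbius function $\mu$, gives

$$c_{\alpha\beta}=\sum_{\pi\text{ refines }\alpha\wedge\beta}\frac{\mu(\pi,\alpha)\mu(\pi,\beta)}{(n)_{|\pi|}}.$$

If $\alpha$ or $\beta$ is not proper, then $Z_{\alpha\beta}(G)=0$ because the kernels are reduced. This proves (2).

*Splitting a kernel.* Write $|\cdot|_u$ for a mixed norm under counting measure, with finite exponents. We claim that a sum $G=\sum_{t=1}^Rw_t\otimes h_t$ can be rewritten as at most $R$ products, each satisfying

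$$|w'|_u|h'|_u\le2^R|G|_u. \tag{5}$$

Discard zero terms and normalize $|w_1|_u=1$. The equality case of iterated Hölder gives an explicit functional $\varphi$ with $\varphi(w_1)=1$ and dual mixed norm one. Put $h'(j)=\sum_i\varphi(i)G(i,j)$.

Then $|h'|_u\le|G|_u$. Indeed, number the variables so that the first is outermost. Induction on the order, followed by Hölder's inequality, gives

$$|h'(j_1,\cdot)|\le\sum_{i_1}|\varphi(i_1,\cdot)|_*\,|G(i_1,j_1,\cdot)|\le\Big(\sum_{i_1}|G(i_1,j_1,\cdot)|^{u_1}\Big)^{1/u_1},$$

where the unlabelled norms are the inner mixed norms. Now take the $\ell^{u_1}$ norm in $j_1$.

Mixed norms are multiplicative on products. Hence the remainder

$$G-w_1\otimes h'=\sum_{t\ge2}(w_t-\varphi(w_t)w_1)\otimes h_t$$

has norm at most $2|G|_u$. Induction on $R$ proves (5). The cost is $Cn^d$ when $R\le C$.

*Bounding the terms.* For proper $\alpha,\beta$, give word $s$ the exponent

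$$u_s=\min(|\alpha(s)|,|\beta(s)|)\in[2,p].$$

Its block in $\alpha\wedge\beta$ has at most $u_s$ words, so $\sum_s1/u_s\le|\alpha\wedge\beta|$. Apply (5) to each $G_a$ with these exponents and expand $Z_{\alpha\beta}(G)$ multilinearly. By Proposition 1(a), each resulting term satisfies

$$B_\alpha(\mathbf w)B_\beta(\mathbf h)\le C\prod_a|G_a|_u=Cn^{\sum_s1/u_s}\prod_a\|G_a\|_u\le Cn^{|\alpha\wedge\beta|}\prod_aM_p(G_a).$$

This gives (3). ∎

### Proof of Proposition 4

Propositions 1(b) and 3, applied to $p$ equal factors, give

$$\|S(F_k)\|_p\le CM_p(F_k). \tag{6}$$

This proves the left inequality. For the right one, put $U_k=\sum_{l\le k}S(F_l)$. It suffices to prove

$$M_p(F_k)\le C\|U_k\|_p. \tag{7}$$

Indeed, (6) and (7) give $\|U_{k-1}\|_p\le C\|U_k\|_p$, and we can descend from $U_d=Y$. The case $k=0$ is immediate. Fix $k\ge1$ and write $F=F_k$.

*Switching.* Order the positions at random, independently of $\sigma$, and form $\lfloor n/2\rfloor$ disjoint pairs $(i_t,i_t')$. Put $j_t=\sigma(i_t)$, $j_t'=\sigma(i_t')$ and $z_t=(i_t,j_t)$. Let independent uniform signs $e_t$ decide whether to exchange the two values in each pair. The resulting permutation is still uniform.

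As a function of these signs, $U_k$ has degree at most $k$. For a tuple $\mathbf t$ of $k$ distinct pairs, the coefficient of $e_{t_1}\cdots e_{t_k}$ is $k!\,2^{-k}H(\mathbf t)$, where

$$H(\mathbf t)=\sum_{P,Q\subseteq[k]}(-1)^{|P|+|Q|}F(i^P,j^Q).$$

Here $i^P$ uses the primed index in the coordinates in $P$, and $j^Q$ is defined likewise. Jensen's inequality and Parseval's identity give

$$E\Big(\sum_{\mathbf t}H(\mathbf t)^2\Big)^{p/2}\le C\,EU_k^p. \tag{8}$$

*Averaging the primed indices.* Given the unprimed indices, the primed tuples are independent and uniform among distinct tuples outside them. In a reduced array, summing an index outside a set equals minus the sum inside that set. Apply this to each primed coordinate, and use vanishing on repeated indices. The conditional mean of $H(\mathbf t)$ given $z_{t_1},\dots,z_{t_k}$ is

$$\widetilde F(i,j)=\sum_{P,Q}\frac{\sum_{\pi\in\mathrm{Sym}(P),\,\rho\in\mathrm{Sym}(Q)}F(i\circ\pi,j\circ\rho)}{(n-k)_{|P|}(n-k)_{|Q|}}. \tag{9}$$

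For a set $O$ of the $2k$ scalar indices, define $[F]_O=\|E[F^2\mid O]^{1/2}\|_p$, using independent uniform indices. Removing an index from $O$ cannot increase this norm, by Jensen. Adding one increases it by at most $\sqrt n$, since each value has probability $1/n$.

Each permuted array in (9) therefore has norm at most $n^{(|P|+|Q|)/2}[F]_O$. The term $P=Q=\varnothing$ is $F$ itself. Thus $[\widetilde F-F]_O\le Cn^{-1/2}[F]_O$, and for $n\ge n_0$,

$$[F]_O\le2[\widetilde F]_O. \tag{10}$$

*Extracting the mixed norms.* Fix $0\le s\le k$, and let $O$ consist of the indices of the first $s$ points. Since $p\ge2$, the left side of (8) is at least

$$\sum_{t_1,\dots,t_s}E\Big(\sum_{t_{s+1},\dots,t_k}H(\mathbf t)^2\Big)^{p/2}.$$

Apply conditional Jensen given $z_{t_1},\dots,z_{t_s}$, and use $E[H^2\mid z_{t_1},\dots,z_{t_k}]\ge\widetilde F^2$. The array $\widetilde F$ vanishes on repeated indices. Sampling without replacement gives every distinct tuple at least its probability under independent sampling, both marginally and conditionally. Hence

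$$n^{s+(k-s)p/2}\,[\widetilde F]_O^p\le C\,EU_k^p.$$

As $\Omega$ has total mass $n$, the number $n^{s/p+(k-s)/2}[F]_O$ is the mixed norm of $F$ with $s$ exponents $p$ and $k-s$ exponents $2$. Symmetry and (10) now give (7). ∎

### Proof of Proposition 5

Expand $Y^r$ by Proposition 2 and apply Propositions 3 and 4. This writes $EY^r$ as at most $C$ terms $c_{\alpha\beta}Z_\alpha(\mathbf w)Z_\beta(\mathbf h)$, each with

$$|c_{\alpha\beta}|B_\alpha(\mathbf w)B_\beta(\mathbf h)\le C\|Y\|_p^r.$$

Estimate every orbit sum by Proposition 1(c), with accuracy $\eta\le1$ and failure probability $\delta/C$. If all estimates succeed, each product of two sums has error at most $3\eta B_\alpha(\mathbf w)B_\beta(\mathbf h)$. Take $\eta=\varepsilon/C$. ∎

### Proof of Proposition 6

*Inequality (4).* Any assignment of at most $\ell$ variables has probability at least $M^{-\ell}$. This gives the left inequality.

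For the right one, take the Hoeffding decomposition $f=\sum_{|I|\le\ell}f_I$. Here $f_I$ depends only on the variables in $I$ and has mean zero in each. Form the disjoint union of the alphabets, giving each alphabet total mass one. For each $k$, define a symmetric array $\Phi$ on this union: it equals $f_I$ on points from the $k$ distinct alphabets in $I$, and is zero otherwise.

In the expansion of $E(\sum_{|I|=k}f_I)^q$, any term that uses some variable exactly once vanishes. The remaining terms total at most

$$\sum_{\alpha\ \mathrm{proper}}Z_\alpha(|\Phi|,\dots,|\Phi|)\le C_{q,\ell}M_\infty(\Phi)^q,$$

by Proposition 1.

Now fix the values of a set $I_0$ of at most $k$ variables. The functions $f_I$ with $I\supseteq I_0$ remain orthogonal. Their sum is $\prod_{v\in I_0}(1-E_v)f$, where $E_v$ averages $\xi_v$. This is a signed sum of $2^{|I_0|}$ averages of restrictions of $f$, so its conditional norm is at most $2^\ell\Lambda(f)$. Therefore $M_\infty(\Phi)\le\sqrt{\ell!}\,2^\ell\Lambda(f)$. Summing over $k$ proves (4).

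*The algorithm.* We induct on $\ell$, simultaneously for all $r$. Degree zero is trivial. For $\ell\ge1$, the quantity $\Lambda(f)$ is computable in $(NM)^{O(\ell)}$ operations by expanding $f^2$. If it is zero, return zero. Otherwise scale it to one.

Let $0<\eta\le1$, and run Table 1 with $L^r=M^{\ell/2}/\eta$. For the current measure $\nu$ on prefixes, put

$$m_q=\sum_x\nu(x)\,Ef_x^q,\qquad q\in\{r,2r\}.$$

Initially $m_q=Ef^q$, and the output is the final $m_r$. Step 2 changes neither quantity.

*Step 3.* A deleted prefix satisfies $\|f_x\|_{2r}^r\ge1/\eta$ by (4). Hence

$$|Ef_x^r|\le\|f_x\|_{2r}^r\le\eta\,Ef_x^{2r}.$$

Thus deletion changes $m_r$ by at most $\eta$ times the decrease in $m_{2r}$.

*Step 4.* Jensen's inequality gives $\Lambda(A_v)\le1$, so every surviving prefix has $\Lambda(g_x)\le2L$. Regard

$$\psi_x=(1,g_x,\dots,g_x^{2r})$$

as a vector in a direct sum of $L^2$ spaces of the remaining variables. By (4), $\|\psi_x\|\le R:=CL^{2r}$.

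The binomial expansion of $(A_v+g_x)^q$ expresses $Ef_x^q$ as the inner product of $\psi_x$ with a vector independent of $x$. That vector has norm at most $C$, again by (4).

We have $\langle\psi_x,\psi_{x'}\rangle=\sum_{k\le2r}E(g_x^kg_{x'}^k)$. The polarization identity

$$\prod_{a=1}^qy_a=\frac1{2^qq!}\sum_{e\in\{\pm1\}^q}\Big(\prod_ae_a\Big)\Big(\sum_ae_ay_a\Big)^q \tag{11}$$

reduces this to moments of order at most $4r$ of functions with degree at most $\ell-1$ and $\Lambda\le CL$. By induction, each inner product can be computed within $R^2/J$ in $C(NMJ)^{b_{\ell-1}}$ operations.

If no prefix survives, there is nothing to compress. Otherwise let $\bar\psi$ be the mean under normalized $\nu$, and put $\phi_x=\psi_x-\bar\psi$. Inner products of these vectors are known within $4R^2/J$.

After choosing $t$ prefixes whose centered vectors sum to $\Sigma_t$, choose the next one to minimize the computed value of $\langle\Sigma_t,\phi_x\rangle$. Repetitions are allowed. The true values have mean zero, so the chosen true value is at most $8tR^2/J$. Consequently,

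$$\|\Sigma_{t+1}\|^2\le\|\Sigma_t\|^2+4R^2+16tR^2/J,\qquad \|\Sigma_J/J\|\le R\sqrt{12/J}.$$

With $J=\lceil C(NR/\eta)^2\rceil$, step 4 changes each of $m_r$ and $m_{2r}$ by at most $\eta/N$.

*Error and cost.* Since $m_{2r}$ stays nonnegative, all deletions together remove at most $Ef^{2r}+\eta\le C$ from it. The total error in $m_r$ is therefore at most $C\eta$. Take $\eta=\varepsilon/C$.

There are $N$ rounds, each with at most $MJ$ prefixes and $(MJ)^2$ inner products. Also,

$$J\le CN^2M^{2\ell}\varepsilon^{-6}.$$

We may therefore take $b_\ell=O(\ell)(b_{\ell-1}+1)$. The moment order enters only the constants. ∎

### Proof of Proposition 7

By Proposition 2, it suffices to approximate one term of (2), with each $G_a$ among $F_0,\dots,F_d$.

Form the bipartite graph whose vertices are the blocks of $\alpha$ and $\beta$, joining blocks that intersect. It has $|\alpha\wedge\beta|$ edges. If it has $\kappa$ components, then

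$$|\alpha|+|\beta|-\kappa\le|\alpha\wedge\beta|. \tag{12}$$

Identify each component with its set of words. For every $t\in[n]$, introduce the following independent variables:

- a uniform $i_{A,t}\in[n]$ for each block $A$ of $\alpha$;
- a uniform $j_{B,t}\in[n]$ for each block $B$ of $\beta$;
- for each component $K$, a uniform sign vector $(e_{s,t})_{s\in K}$ with product one.

Put $z_{s,t}=(i_{\alpha(s),t},j_{\beta(s),t})$ and

$$D_a=\sum_{t_1,\dots,t_{k_a}}\Big(\prod_le_{(a,l),t_l}\Big)G_a(z_{(a,1),t_1},\dots,z_{(a,k_a),t_{k_a}}).$$

Expand $E\prod_aD_a$. The signs have mean one if $t$ is constant on every component, and mean zero otherwise. Thus

$$Z_{\alpha\beta}(G)=n^{|\alpha|+|\beta|-\kappa}\,E\prod_aD_a.$$

By (2) and (12), the required term is $E\prod_aD_a$ times a known coefficient of absolute value at most $C$.

The words of one sentence lie in distinct blocks of both partitions, and they do not exhaust any component. Hence all points and signs used by a single $D_a$ are independent and uniform.

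In the expansion of $ED_a^p$, a surviving term uses each sign an even number of times, and so determines a proper partition. For each block, summing over its at most $n$ choices of $t$ converts uniform expectation into at most an integral over $\Omega$. Propositions 1 and 4 give

$$ED_a^p\le\sum_{\gamma\ \mathrm{proper}}Z_\gamma(|G_a|,\dots,|G_a|)\le CM_p(G_a)^p\le C\|Y\|_p^p.$$

By (11), it remains to compute the $r$-th moments of the functions $f=\sum_a\pm D_a$. These have degree at most $3d$ in at most $Cn$ independent variables. Their alphabets have size at most $n$, once $n_0\ge2^{dr}$. Since $r\le p$, inequality (4) yields

$$\Lambda(f)^r\le n^{3dr/p}\|f\|_p^r\le Cn^{3d}\|Y\|_p^r.$$

Apply Proposition 6 with accuracy $\varepsilon/(Cn^{3d})$. ∎

### Proof of Proposition 8

For Proposition 2, group positions by equality pattern as before, but leave $h'$ defined on all tuples. Subtract its averages one index at a time. This leaves an array with zero sums, plus arrays each independent of some index. Summing $w'$ over that index lowers the order. Recurse and symmetrize.

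For Proposition 3, suppose $i$ has equality pattern $\beta$. Then $\sigma(i)=j$ has probability $n^{-|\beta|}$ if $j$ is constant on the blocks of $\beta$, and zero otherwise. Hence $c_{\alpha\beta}=\mu(\beta,\alpha)n^{-|\beta|}$ when $\beta$ refines $\alpha$, and $c_{\alpha\beta}=0$ otherwise. A term vanishes if $\beta$ has a singleton or $\alpha$ joins two words of one sentence. In all remaining terms both partitions are proper. This gives (2), and the proof of (3) is unchanged.

For Proposition 4, let $i_1,\dots,i_n$ be a random ordering of the positions. Let sign $e_t$ choose between $j_t=\sigma(i_t)$ and an independent uniform draw $j_t'$. Now $H(\mathbf t)=\sum_Q(-1)^{|Q|}F(i,j^Q)$, and $\widetilde F=F$ exactly. The rest of that proof applies.

Propositions 5 and 7 use the resampling scheme only through these three statements. ∎

### Proof of Proposition 9

Take $c=0$ throughout.

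(a) Let $w\equiv1$. Let $h$ be either zero or the indicator of the orderings of one unknown $d$-element set. Then $ET^2$ is zero in the first case and positive in the second. Distinguishing the cases is an unstructured search among $\binom nd$ possibilities.

(b) Let $h$ be the adjacency matrix of a graph. Put $w(i,i')=1/2$ for distinct $i,i'\le k$, and zero elsewhere. Then $T\in\{0,\dots,K\}$, where $K=\binom k2$.

The probability that $T=K$ is $k!$ times the number of $k$-cliques, divided by $(n)_k$ for permutation or by $n^k$ for the bootstrap. It also equals $E\binom TK$, a fixed linear combination of the first $K$ moments. Since $\|T\|_p\le K$, accuracy $\varepsilon=n^{-k}/C_k$ determines the count by rounding. Exact moments determine it as well. ∎
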